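\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\vPI}{\hat v_{\mathrm{PI}}}
\newcommand{\vMC}{\hat v_{\mathrm{MC}}}
\newcommand{\sPI}{\sigma_{\mathrm{PI}}}
\newcommand{\hsPI}{\hat\sigma_{\mathrm{PI}}}

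\title{\bf A Short Proof of Model-based Bootstrap Consistency
for Tabular Offline Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model-based bootstrap measures the uncertainty of an offline policy evaluation
by simulating new data from a fitted Markov decision process. Wang, Li, Wu and Jing
(2026) state that it is distributionally consistent for finite-horizon,
time-inhomogeneous tabular models. We give a short, self-contained proof. The error
of the Plug-in $Q$-function solves an exact Bellman equation with no random
denominator. Using this equation twice writes the evaluation error as an average of
independent terms plus an explicitly bounded remainder. The bound holds in every
model with coverage, so it also holds in the fitted model, and a scalar central
limit theorem finishes the proof. No delta method, martingale limit theorem or
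matrix inversion is needed. We obtain almost sure consistency, with a known or
estimated behavior policy, and allow the limiting variance to be zero. The same
bound gives consistency of the bootstrap variance and a rate of convergence.

\medskip
\noindent{\it Keywords}: Bellman equation, bootstrap, distributional consistency,
Markov decision process, offline policy evaluation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of reinforcement learning, a policy has to be judged from
logged trajectories before anyone is allowed to run it. This task is offline policy
evaluation (OPE). A decision based on the estimated value should take account of
its sampling error, and the bootstrap \citep{Efron1979} offers a way to approximate
the whole distribution of that error.

Several bootstrap schemes have been studied for OPE. \citet{Hanna2017} bootstrapped
model-based estimators, and \citet{Kostrikov2020} analyzed the resampling of
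independent transitions. \citet{Hao2021} proved that resampling episodes is
consistent for linear fitted $Q$-evaluation, and \citet{Zhang2022} treated
differentiable function classes. A different scheme fits a model and simulates from
it. For Markov chains it goes back to \citet{Kulperger1989} and
\citet{Athreya1992}, and \citet{Su2026} extended it to controlled chains.

\citet{Wang2026} consider this second scheme for finite-horizon tabular Markov
decision processes (MDPs) with random rewards. Their main result, Theorem~3.2 of
their paper, is distributional consistency for the off-policy Plug-in estimator.
Their Theorem~3.1 is its counterpart for the on-policy Monte Carlo estimator.

This paper gives an elementary proof of both theorems. We start from two known
facts. The error of any $Q$-function is the sum of its Bellman residuals along the
target policy \citep[Lemma~1 in each]{Jiang2017,Xie2020}, and the Plug-in
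$Q$-function has zero empirical residual at every state-action pair. Both facts
appear in \citet[Section~5]{Uehara2020}. We also use the classical idea of
validating a bootstrap by a limit theorem along a convergent sequence of models
\citep{Bickel1981,Athreya1992}. Our contributions are as follows.
\begin{itemize}
\item[(1)] We turn the two facts into one finite-sample bound, Lemma~\ref{lem:key},
which is valid even when some state-action pairs are unvisited. Applied to the true
MDP it gives asymptotic normality. Applied to the fitted MDP it gives the bootstrap
theorem. No result of \citet{Wang2026} is used.
\item[(2)] We prove both theorems with almost sure convergence in place of
convergence in probability. The proof covers an estimated behavior policy. It also
covers zero limiting variance, where uniform closeness of distribution functions
does not follow from weak convergence.
\item[(3)] From the same lemma we deduce consistency of the bootstrap variance and
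an $O(n^{-1/2}\log n)$ bound on the error of the bootstrap distribution function.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and states the lemma.
Section~\ref{sec:boot} describes the bootstrap and states the theorems and their
consequences. Section~\ref{sec:compare} compares the argument with earlier ones,
and Section~\ref{sec:concl} concludes. The Appendix contains all proofs. The main
theorem needs only Appendices~\ref{app:key}, \ref{app:fit} and~\ref{app:off}.

\section{Preliminaries}\label{sec:prelim}

Let $\cM$ be an MDP with finite state space $\cS$, finite action space $\cA$, known
initial distribution $d_0$ and steps $h=0,\dots,H-1$. Given the past, the pair
$(r_h,s_{h+1})\in[0,1]\times\cS$ has a law that depends only on
$x_h:=(h,s_h,a_h)$. We call a triple $x=(h,s,a)$ a \emph{cell}, and write
$P(s'\mid x)$ for its transition probabilities. A policy $\pi$ draws $a_h$ from
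$\pi_h(\cdot\mid s_h)$. A trajectory $\xi=(s_0,a_0,r_0,\dots,s_H)$ has return
$G=\sum_h r_h$, and its \emph{path} is its sequence of states and actions. For the
target policy $\pi$, put
\[
v_\pi=\E_\pi G,\qquad \sigma_\pi^2=\Var_\pi G,\qquad
d^\pi(x)=\Prob_\pi(x_h=x),\qquad \cX=\{x:d^\pi(x)>0\}.
\]

For a function $q$ on cells, let $q_h(s,\pi)=\sum_a\pi_h(a\mid s)\,q(h,s,a)$ and
$q_H(s,\pi)=0$. For $x=(h,s,a)$, define the following functions of a trajectory:
\[
I_x=\mathbf 1\{x_h=x\},\qquad I_{x,s'}=I_x\mathbf 1\{s_{h+1}=s'\},\qquad
e_x(q)=I_x\bigl\{r_h+q_{h+1}(s_{h+1},\pi)-q(x)\bigr\}.
\]
Let $Q$ be the action-value function of $\pi$, and let $V_h(s)=Q_h(s,\pi)$.

\paragraph{Goal.} The dataset $\cD$ consists of $n$ independent trajectories from a
behavior policy $\mu$. We want to approximate the law of the error of an estimator
of $v_\pi$. Almost sure statements refer to an infinite sequence of trajectories,
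of which $\cD$ is the first $n$. We write $\E_n$ for the average over $\cD$. The
expectations $\E_\mu$ and $\E_\pi$ are over a fresh trajectory, with anything
computed from $\cD$ held fixed.

\begin{assumption}[Coverage]\label{ass:cov}
$p:=\min_{x\in\cX}d^\mu(x)>0$, where $d^\mu(x)=\Prob_\mu(x_h=x)$.
\end{assumption}

This is Assumption~3.1 of \citet{Wang2026}. It is automatic when $\mu=\pi$.

\paragraph{Offline Policy Evaluation.} We study two estimators.
\begin{itemize}
\item The \textbf{on-policy Monte Carlo} estimator, for $\mu=\pi$, is
$\vMC=\E_nG$.
\item The \textbf{off-policy Plug-in} estimator is
$\vPI=\sum_sd_0(s)\hat Q_0(s,\pi)$. Here, working backward in $h$, we let
$\hat Q(x)$ be the average of $r_h+\hat Q_{h+1}(s_{h+1},\pi)$ over the visits to
$x$. An unvisited cell receives any fixed value in $[0,H-h]$.
\end{itemize}
Thus $0\le\hat Q\le H$. The definition of $\hat Q$ and the Bellman equation for $Q$
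give
\begin{equation}\label{eq:zero}
\E_n\,e_x(\hat Q)=0\qquad\text{and}\qquad\E_\mu\,e_x(Q)=0
\end{equation}
for every cell $x$, visited or not. Set $w=d^\pi/d^\mu$ on $\cX$ and $w=0$
elsewhere, and define
\begin{equation}\label{eq:sigma}
\psi=\sum_{x\in\cX}w(x)\,e_x(Q),\qquad
\sPI^2=\sum_{x\in\cX}\frac{d^\pi(x)^2}{d^\mu(x)}
\Var\bigl(r_h+V_{h+1}(s_{h+1})\mid x_h=x\bigr).
\end{equation}
These are the familiar influence function and efficient variance
\citep{Kallus2020,Yin2020}, and $\sPI^2$ is the variance
$\sigma^2_{\text{Plug-in}}$ of \citet{Wang2026}. Finally, let $\cF$ list the
$m=H|\cS||\cA|(|\cS|+1)$ functions $r_hI_x$ and $I_{x,s'}$, and measure the
sampling noise by
\[
\eta=\sum_{f\in\cF}\bigl|(\E_n-\E_\mu)f\bigr|.
\]

\begin{lemma}[Linearization of the Plug-in estimator]\label{lem:key}
Under Assumption~\ref{ass:cov}, for every $n\ge1$, with probability one,
\begin{equation}\label{eq:key}
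|\vPI-v_\pi|\le\frac{H^2}{p}\,\eta,\qquad
|\vPI-v_\pi-\E_n\psi|\le\frac{2H^3}{p^2}\,\eta^2 .
\end{equation}
Moreover, $\E_\mu\psi=0$, $\E_\mu\psi^2=\sPI^2$, $|\psi|\le H^2/p$ and
$\E\eta^4\le m^4/n^2$.
\end{lemma}

\begin{remark}
Once $\cS$, $\cA$ and $H$ are fixed, the constants depend on the model and the
policies only through $p$. This is why the bootstrap needs no expansion of its own.
\end{remark}

\section{Model-based Bootstrap for OPE}\label{sec:boot}

\subsection{Model-based bootstrap procedure}

The fitted MDP $\hM$ starts from $d_0$. At a cell $x$ it draws $(r_h,s_{h+1})$
uniformly from the pairs recorded at $x$ in $\cD$, counted with multiplicity. This
is the same as drawing $s_{h+1}$ from the empirical transition probabilities and
then $r_h$ from the rewards recorded on that transition, which is how
\citet{Wang2026} describe it. At an unvisited cell, $\hM$ uses any fixed law on
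$[0,1]\times\cS$.

A bootstrap dataset consists of $n$ independent trajectories of $\hM$ under a
policy specified below. A star marks a statistic computed from this dataset, and
$\Prob^*$, $\E^*$ and $\Var^*$ are conditional on $\cD$. We read $N(0,0)$ as the
point mass at zero.

\subsubsection{On-policy bootstrap}

Here both datasets are generated under $\pi$. Let $\hat v_\pi$ and
$\hat\sigma_\pi^2$ be the mean and variance of $G$ under $(\hM,\pi)$.

\begin{theorem}[On-policy consistency]\label{thm:on}
If $\mu=\pi$, then almost surely, as $n\to\infty$:
\begin{enumerate}
\item $\hat v_\pi\to v_\pi$;
\item $\hat\sigma_\pi^2\to\sigma_\pi^2$;
\item $\sqrt n(\vMC^*-\hat v_\pi)\Rightarrow N(0,\sigma_\pi^2)$ under $\Prob^*$;
\item $\displaystyle\sup_{t\in\mathbb R}\Bigl|
\Prob^*\bigl(\sqrt n(\vMC^*-\hat v_\pi)\le t\bigr)
-\Prob\bigl(\sqrt n(\vMC-v_\pi)\le t\bigr)\Bigr|\to0$.
\end{enumerate}
\end{theorem}

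\subsubsection{Off-policy bootstrap}

Now the bootstrap dataset is generated under a policy $\tilde\mu$. This is either
$\mu$ or its estimate $\hat\mu$, where $\hat\mu_h(\cdot\mid s)$ is the empirical
distribution of the actions taken in state $s$ at step $h$ (and is arbitrary if
there are none). Put
\[
T_n=\sqrt n(\vPI-v_\pi),\qquad T_n^*=\sqrt n(\vPI^*-\vPI).
\]

\begin{theorem}[Off-policy consistency]\label{thm:off}
Under Assumption~\ref{ass:cov}, $T_n\Rightarrow N(0,\sPI^2)$. For either choice of
$\tilde\mu$, almost surely, $T_n^*\Rightarrow N(0,\sPI^2)$ under $\Prob^*$ and
\begin{equation}\label{eq:kol}
\sup_{t\in\mathbb R}\bigl|\Prob^*(T_n^*\le t)-\Prob(T_n\le t)\bigr|\to0 .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:unbounded}
Theorems~\ref{thm:on} and~\ref{thm:off} contain Lemma~2.1 and Theorems~3.1 and~3.2
of \citet{Wang2026}. Both remain true if the rewards are only square integrable;
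see Appendix~\ref{app:unbounded}.
\end{remark}

\subsection{Offline policy evaluation inference}

Let $(\hat v,\varepsilon^*,\sigma)$ stand for
$(\vMC,\ \vMC^*-\hat v_\pi,\ \sigma_\pi)$ in the setting of Theorem~\ref{thm:on},
and for $(\vPI,\ \vPI^*-\vPI,\ \sPI)$ in that of Theorem~\ref{thm:off}. Let
$c_\alpha$ be the lower $\alpha$-quantile of $\varepsilon^*$ under $\Prob^*$.

\begin{corollary}[Confidence interval]\label{cor:ci}
Let $\delta\in(0,1)$. The probability that
$[\hat v-c_{1-\delta/2},\,\hat v-c_{\delta/2}]$ contains $v_\pi$ tends to
$1-\delta$ if $\sigma>0$, and to $1$ if $\sigma=0$.
\end{corollary}

In particular, the limit $1-\delta$ in Corollaries~3.1 and~3.2 of \citet{Wang2026}
requires a positive variance, although their two theorems do not.

\begin{corollary}[Variance estimation]\label{cor:var}
We have $n\Var(\hat v)\to\sigma^2$ and, almost surely,
$n\Var^*(\varepsilon^*)\to\sigma^2$.
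\end{corollary}

The corresponding result of \citet{Hao2021} for the episode bootstrap assumes a
bound on a moment of order greater than two. Here Lemma~\ref{lem:key} provides that
bound.

\begin{corollary}[Rate]\label{cor:rate}
Under Assumption~\ref{ass:cov}, if $\sPI>0$, the supremum in \eqref{eq:kol} is
$O(n^{-1/2}\log n)$ almost surely.
\end{corollary}

\section{Comparison with Earlier Proofs}\label{sec:compare}

\citet{Wang2026} build on a separate asymptotic normality lemma. They place their
proofs in an appendix that is not part of the version available to us, so we cannot
compare with it line by line. The nearest other arguments are the following.
\begin{itemize}
\item[(1)] \citet{Su2026} first prove a law of large numbers for the bootstrap
visit counts, using mixing bounds. They then apply a martingale central limit
theorem and the Cram\'er--Wold device to the transition matrix, and pass to values
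by Hadamard differentiability and the delta method.
\item[(2)] For the episode bootstrap, \citet{Hao2021} use a martingale central
limit theorem with two remainder terms for the estimator. A second argument, with
the Mallows metric and the multivariate delta method, handles its bootstrap
version. \citet{Zhang2022} verify the conditions of a general theorem on
$Z$-estimators.
\item[(3)] The textbook approach treats $\vPI$ as a smooth function of sample
means, away from the event that a cell is empty. It combines a multivariate central
limit theorem for arrays with a delta method at moving centers
\citep[Section~3.4]{vdV1998}. One must then differentiate the $H$-step recursion
and reduce the resulting quadratic form to $\sPI^2$.
\end{itemize}
The works in (1) and (2) also cover settings that we do not treat, such as
history-dependent behavior policies and function approximation.

Our first step, subtracting the two equations in \eqref{eq:zero}, is the usual
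opening of a $Z$-estimation argument \citep[Section~5.3]{vdV1998}. The saving comes
from solving the resulting equation exactly, under the \emph{true} transition
probabilities. We then divide only by the fixed numbers $d^\mu(x)$, and there is
nothing to differentiate. The trivial bound $0\le\hat Q\le H$ takes the place of a
preliminary consistency proof, and $\sPI^2$ appears directly as the variance of a
sum of uncorrelated terms. Even the moment bounds need no control of small counts,
for which \citet{Yin2020} use an auxiliary estimator and Chernoff bounds. Their
constants are much sharper than ours.

\section{Conclusions}\label{sec:concl}

Consistency of the tabular model-based bootstrap follows from one finite-sample
linearization, applied to the true model and to the fitted one. Confidence
intervals, variance estimates and a rate follow from the same bound. Like the
theorems of \citet{Wang2026}, our results concern independent complete trajectories
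and a fixed model with coverage. We have not tried to optimize the dependence on
$H$, $p$ or the number of cells.

\appendix
\section{Proofs}

Besides the strong law of large numbers and Slutsky's lemma, the two theorems use
two textbook facts.
\begin{itemize}
\item \emph{Central limit theorem.} For each $n$, let $Y_{n1},\dots,Y_{nn}$ be
i.i.d., centered and bounded by a constant independent of $n$, with variance
$\tau_n^2\to\tau^2\ge0$. Then $n^{-1/2}\sum_iY_{ni}\Rightarrow N(0,\tau^2)$.
Indeed, its characteristic function is
$\{1-t^2\tau_n^2/(2n)+O(n^{-3/2})\}^n\to e^{-t^2\tau^2/2}$.
\item \emph{P\'olya's theorem.} If distribution functions converge weakly to a
continuous distribution function, they converge uniformly
\citep[Lemma~2.11]{vdV1998}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Put $\Delta=\hat Q-Q$, $\|\Delta\|=\max_{x\in\cX}|\Delta(x)|$ and
$L_x(q)=(\E_n-\E_\mu)\,e_x(q)$. By \eqref{eq:zero},
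\[
L_x(\hat Q)=\E_\mu\bigl[e_x(Q)-e_x(\hat Q)\bigr]
=d^\mu(x)\Bigl\{\Delta(x)-\sum_{s'}P(s'\mid x)\,\Delta_{h+1}(s',\pi)\Bigr\}.
\]
So on $\cX$, which the policy $\pi$ never leaves, $\Delta$ solves the Bellman
equation of $\pi$ with reward $L_x(\hat Q)/d^\mu(x)$. Iterating this equation, and
then averaging over the initial cell, gives
\begin{equation}\label{eq:exact}
\Delta(x)=\E_\pi\Bigl[\,\sum_{k=h}^{H-1}\frac{L_{x_k}(\hat Q)}{d^\mu(x_k)}
\Bigm|x_h=x\Bigr]\quad(x\in\cX),\qquad
\vPI-v_\pi=\sum_{x\in\cX}w(x)L_x(\hat Q).
\end{equation}
We use this twice, together with the expansion
\begin{equation}\label{eq:L}
L_x(q)=(\E_n-\E_\mu)(r_hI_x)
+\sum_{s'}\bigl\{q_{h+1}(s',\pi)-q(x)\bigr\}(\E_n-\E_\mu)I_{x,s'}.
\end{equation}

First, $0\le\hat Q\le H$ gives $|L_x(\hat Q)|\le H\eta$. Hence, by
\eqref{eq:exact},
\[
|\vPI-v_\pi|\le\|\Delta\|\le H^2\eta/p .
\]

Second, the terms of \eqref{eq:L} with $P(s'\mid x)=0$ vanish almost surely. For
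$x\in\cX$ the other terms involve $q$ only on $\cX$, so
$|L_x(\hat Q)-L_x(Q)|\le2\|\Delta\|\eta$. Since $\sum_xw(x)L_x(Q)=\E_n\psi$ and
$\sum_xw(x)\le H/p$, identity \eqref{eq:exact} gives
\begin{equation}\label{eq:rem}
|\vPI-v_\pi-\E_n\psi|\le(2H/p)\,\|\Delta\|\,\eta .
\end{equation}
The last two displays prove \eqref{eq:key}.

Next, $\psi=\sum_hw(x_h)\{r_h+V_{h+1}(s_{h+1})-Q(x_h)\}$. The term with index $h$
is bounded by $H/p$ and has mean zero given the trajectory up to $a_h$. The terms
are therefore centered and uncorrelated, and their variances add up to $\sPI^2$.

Finally, each $f\in\cF$ takes values in $[0,1]$, so $Y=f-\E_\mu f$ satisfies
$\E Y^4\le\E Y^2\le1/4$. Thus
$\E(\E_nY)^4=n^{-4}\{n\E Y^4+3n(n-1)(\E Y^2)^2\}\le n^{-2}$, and Minkowski's
inequality gives $\E\eta^4\le m^4/n^2$. \qed

\subsection{Convergence of the fitted model}\label{app:fit}

Let $\hat p$, $\hsPI^2$, $\hat v_\pi$ and $\hat\sigma_\pi^2$ be the quantities $p$,
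$\sPI^2$, $v_\pi$ and $\sigma_\pi^2$ computed with $(\hM,\tilde\mu)$ in place of
$(\cM,\mu)$.

\begin{lemma}\label{lem:fit}
Under Assumption~\ref{ass:cov}, the following hold almost surely.
\begin{enumerate}
\item[(i)] For all large $n$, the dataset $\cD$ visits every cell with $d^\mu>0$,
and $\hat v_\pi=\vPI$. Also, $(\hM,\tilde\mu)$ and $(\cM,\mu)$ give positive
probability to the same paths, as do $(\hM,\pi)$ and $(\cM,\pi)$.
\item[(ii)] $(\hat p,\hsPI^2,\hat v_\pi,\hat\sigma_\pi^2)\to
(p,\sPI^2,v_\pi,\sigma_\pi^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the strong law, every cell with $d^\mu(x)>0$ is eventually visited, and its
one-step moments in $\hM$ converge to those in $\cM$:
\begin{equation}\label{eq:slln}
\frac{\E_n[r_h^{\,j}I_{x,s'}]}{\E_nI_x}\to
\frac{\E_\mu[r_h^{\,j}I_{x,s'}]}{d^\mu(x)},\qquad j=0,1,2 .
\end{equation}
Likewise $\tilde\mu_h(a\mid s)\to\mu_h(a\mid s)$ whenever $\mu$ reaches $s$ at step
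$h$. At these cells and states, a transition or action of probability zero is never
observed, and every other one is eventually observed. The claims about paths follow
by induction on the step, using coverage in the case of $\pi$. For large $n$,
therefore, $\cX$ is the same set in both models, and the recursion defining
$\hat Q$ on $\cX$ is the Bellman equation of $\hM$. Hence $\hat v_\pi=\vPI$.

Now sum over this fixed finite set of paths and their segments. This expresses
$d^\mu$, $d^\pi$, $\E_\pi G$, $\E_\pi G^2$, the values of $Q$ on $\cX$ and the
conditional variances in \eqref{eq:sigma} as polynomials in the one-step moments
and action probabilities above. The polynomials are the same in both models, and
the denominators in \eqref{eq:sigma} are at least $p$. Part (ii) follows by
continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:on}}\label{app:on}

Parts 1 and 2 are in Lemma~\ref{lem:fit}. Part 3 is the central limit theorem for
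the regenerated returns minus $\hat v_\pi$, which are bounded by $H$ and have
variance $\hat\sigma_\pi^2$. The same theorem gives
$\sqrt n(\vMC-v_\pi)\Rightarrow N(0,\sigma_\pi^2)$. If $\sigma_\pi>0$, part 4
follows from P\'olya's theorem.

Suppose $\sigma_\pi=0$. Given any path of positive probability, the rewards are
independent and sum to the constant $v_\pi$, so each of them is constant. Thus
$r_h$ is almost surely a function of $(x_h,s_{h+1})$. For large $n$, a regenerated
trajectory follows a path of positive probability and reuses these rewards, so its
return is also $v_\pi$. Both errors in part 4 are then zero with probability one.
\qed

\subsection{Proof of Theorem~\ref{thm:off}}\label{app:off}

Lemma~\ref{lem:key} gives $\E\eta^2\le m^2/n$, and hence
\begin{equation}\label{eq:L1}
\E\bigl|T_n-\sqrt n\,\E_n\psi\bigr|\le\frac{2H^3m^2}{p^2\sqrt n}.
\end{equation}
By the central limit theorem and Slutsky's lemma, $T_n\Rightarrow N(0,\sPI^2)$.

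Fix a data sequence for which Lemma~\ref{lem:fit} holds, and let $n$ be large. The
bootstrap dataset is an i.i.d.\ sample from $(\hM,\tilde\mu)$. In that model $\pi$
has value $\vPI$, and coverage holds with $\hat p\ge p/2$. So Lemma~\ref{lem:key}
and \eqref{eq:L1} apply to it. They show that $T_n^*$ is within $O(n^{-1/2})$, in
$L^1(\Prob^*)$, of $n^{-1/2}$ times a sum of $n$ i.i.d.\ centered variables. These
are bounded by $2H^2/p$ and have variance $\hsPI^2\to\sPI^2$. Therefore
$T_n^*\Rightarrow N(0,\sPI^2)$. If $\sPI>0$, P\'olya's theorem gives
\eqref{eq:kol}.

Suppose $\sPI=0$. Then almost surely $r_h+V_{h+1}(s_{h+1})=Q(x)$ at every visit to
a cell $x\in\cX$. For large $n$ the same holds at regenerated visits, since they
reuse recorded pairs $(r_h,s_{h+1})$. By backward induction, an original or
regenerated dataset that visits all of $\cX$ recovers $Q$ exactly on $\cX$, so its
Plug-in estimate is $v_\pi$. In particular, $\vPI=v_\pi$ for large $n$ along almost
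every data sequence. Each of the two datasets misses some cell of $\cX$ with
probability at most $m(1-p/2)^n$. The supremum in \eqref{eq:kol} is therefore at
most $\Prob(T_n\ne0)+\Prob^*(T_n^*\ne0)\le2m(1-p/2)^n\to0$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
The interval contains $v_\pi$ exactly when
$c_{\delta/2}\le\hat v-v_\pi\le c_{1-\delta/2}$. Let $\Phi$ be the standard normal
distribution function. If $\sigma>0$, the limit $\Phi(\cdot/\sigma)$ is continuous
and strictly increasing, so $\sqrt n\,c_\alpha\to\sigma\Phi^{-1}(\alpha)$ almost
surely. Slutsky's lemma gives the limit $1-\delta$. If $\sigma=0$, the proofs above
show that $\Prob(\hat v=v_\pi)\to1$ and, almost surely,
$\Prob^*(\varepsilon^*=0)\to1$. Both quantiles are then eventually zero, and the
coverage tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
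For Monte Carlo, the two quantities equal $\sigma_\pi^2$ and $\hat\sigma_\pi^2$.
For the Plug-in estimator, Lemma~\ref{lem:key} gives $\E T_n^4\le(H^2m/p)^4$ and,
almost surely for large $n$, $\E^*(T_n^*)^4\le(2H^2m/p)^4$. Weak convergence with
bounded fourth moments implies convergence of the first two moments.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We use two more classical results. By Hoeffding's inequality, an average of $n$
i.i.d.\ variables in $[0,1]$ differs from its mean by more than
$(\log n/n)^{1/2}$ with probability at most $2n^{-2}$. By the Berry--Esseen
theorem, the distribution function of $\sqrt n\,\E_n\psi$ is uniformly within
$\E_\mu|\psi|^3/(\sPI^3\sqrt n)$ of $\Phi(\cdot/\sPI)$.

The first result gives $\eta^2\le m^2\log n/n$ outside an event of probability at
most $2mn^{-2}$. Since $\Phi$ is $1$-Lipschitz, Lemma~\ref{lem:key} yields
\[
\sup_t\bigl|\Prob(T_n\le t)-\Phi(t/\sPI)\bigr|\le
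\frac{H^2}{p\,\sPI\sqrt n}+\frac{2H^3m^2\log n}{p^2\sPI\sqrt n}+\frac{2m}{n^2}.
\]
For large $n$ the same bound holds for $T_n^*$, with $\hat p$ and $\hsPI$. By
Hoeffding's inequality and the Borel--Cantelli lemma, the sample means in the proof
of Lemma~\ref{lem:fit} have errors $O((\log n/n)^{1/2})$ almost surely. That proof
expresses $\hsPI^2$ as a rational function of these means, with denominators that
have positive limits. Hence
$\sup_t|\Phi(t/\hsPI)-\Phi(t/\sPI)|=O(|\hsPI-\sPI|)=O((\log n/n)^{1/2})$, and the
triangle inequality finishes the proof.
\end{proof}

\subsection{Square-integrable rewards}\label{app:unbounded}

We justify Remark~\ref{rem:unbounded}. Lemma~\ref{lem:fit}, the displays
\eqref{eq:exact}--\eqref{eq:rem}, the mean and variance of $\psi$, and the
zero-variance arguments use only second moments. Two steps change.

For the remainder, let $B=1+2\max_{\cX}|Q|$. For $x\in\cX$, \eqref{eq:L} gives
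$|L_x(\hat Q)|\le(B+2\|\Delta\|)\eta$, so
$\|\Delta\|\le(H/p)(B+2\|\Delta\|)\eta$ by \eqref{eq:exact}. On the event
$\eta\le p/(4H)$ this implies $\|\Delta\|\le2HB\eta/p$, and the right side of
\eqref{eq:rem} is at most $4H^2B\eta^2/p^2$. Also
$n\E\eta^2\le m\sum_{f\in\cF}\E_\mu f^2$. By \eqref{eq:slln}, these constants stay
bounded along almost every sequence of fitted models. The remainder is thus of
order $1/n$ in probability, under both $\Prob$ and $\Prob^*$.

For the central limit theorem we use Lindeberg's version, in which uniform
integrability of $Y_{n1}^2$ replaces boundedness. The summands in both theorems are
at most a constant times $1+\sum_h|r_h|$ in absolute value. As in \eqref{eq:slln},
almost surely and for every integer $c$, the mean of
$r_h^2\mathbf 1\{|r_h|>c\}$ under $(\hM,\tilde\mu)$ converges to its mean under
$(\cM,\mu)$. The latter tends to zero as $c\to\infty$, which gives the required
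uniform integrability. \qed

\end{document}
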